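# The Minimax Cost of Sensing Noise in Over-the-Air Vertical Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In vertical federated edge learning (VFEEL) with integrated sensing, communication, and computation (ISCC), devices train on noisy views of common targets and aggregate their embeddings by over-the-air computation (AirComp). Sensing noise and channel noise both pass through a nonlinear model and bias the gradient. Existing convergence bounds either neglect this bias or retain it as a constant error floor. In this paper, we remove the floor at fixed sensing and transmit powers and determine the smallest error that can replace it. First, we give a training scheme for which channel noise causes no bias. After $T$ rounds with batch size $b\ge\log T$, sensing noise adds to its squared gradient norm a term of order
$$\mathcal E=\Big(\delta_n^2+\min\Big\{\delta_\gamma^2,\frac vb\Big\}\Big)\min\Big\{1,\frac m{\log T}\Big\}+\frac{\delta_\gamma^2}T,$$
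besides an optimization error that decays polynomially in $T$. Here $m$ is the feature dimension, $v$ bounds the feature variance, $\delta_\gamma^2$ is the power of the noise shared by a batch, and $\delta_n^2$ is the power of the per-sample noise. Then, we prove a matching lower bound for all algorithms, with absolute constants. It also shows that the convergence theorem of Cao et al. for this system cannot hold as stated.

## I. Introduction

Edge perception networks learn from data that their own devices acquire by wireless sensing. Different devices see the same target from different positions, so the data are partitioned by features. VFEEL suits this structure: each device computes an embedding of its view, and AirComp delivers the sum of the embeddings to an edge server.

Cao et al. [1] analyzed this system and used their analysis to allocate batch sizes and powers. With learning rate $\mu\le1/L$, their main theorem has the form
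$$\frac1T\sum_{t=1}^T\|\nabla F(\Theta^{(t)})\|^2=O\Big(\frac1{\mu T}+\frac{\mu\cdot\mathrm{MSE}}b\Big),\tag{1}$$
where MSE is the mean squared error of the aggregated embedding. The derivation discards Taylor remainders, which carry the gradient bias. It also averages over the batch a clutter term that is common to the whole batch. This leaves open what accuracy can be reached at fixed power.

### A. Related Work

For vertical learning with perturbed embeddings, the bounds in [2], [3] contain a term proportional to the power of the perturbation. Error feedback removes this term for compression [4], where the sender knows the error. Additive noise is handled in [5] through a saddle-point form of convex problems.

The closest result is the ISCC-VFEEL bound of Ma, Kim, and Brinton [6, Thm. 1]. It assumes that the nonlinear gradient bias is at most a constant $\bar\chi$, and it retains the floor $5\bar\chi^2/2$. The horizontal analysis of Karbalayghareh, Love, and Brinton [7] assumes that sensing noise leaves the gradient unbiased.

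In statistics, deconvolution kernels [8] have been used for learning from noisy inputs [9]. Logarithmic minimax rates are known for independent Gaussian noise in a fixed dimension [10], so the factor $1/\log T$ is expected in that case. The new parts of our rate are its dependence on batch-shared noise and its uniformity in the dimension.

Our proofs borrow several tools: randomized telescoping [11], [12], modulo computation over a multiple-access channel [13], the repetition schedule of multiscale phase estimation [14], the Poisson estimator [15], smoothing of lattice Gaussians [16], and the descent argument for biased gradients [17].

### B. Contribution

- **Convergence without an error floor:** We give a scheme whose error tends to zero at any fixed powers (Theorem 1). The analysis uses no Taylor approximation and does not assume that noisy gradients are unbiased.
- **Matching lower bound:** No algorithm improves on $\mathcal E$ by more than an absolute constant, even with all raw data at the server (Theorem 2). In particular, no algorithm satisfies (1).
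- **Batch size design:** In the sensing model of [1], an $\varepsilon$-stationary point is found with $O(\varepsilon^{-2})$ rounds and $O(\varepsilon^{-4})$ samples. The first order is optimal, and the second is optimal up to a logarithm.

## II. System Model

### A. Vertical Federated Edge Learning

A clean sample is $(\xi,y)$ with $\xi=(\xi_1,\dots,\xi_K)\in\mathbb R^m$. Device $k$ senses the block $\xi_k$, and the server holds the label $y$. With embeddings $\psi_k\in\mathbb R^d$ and parameters $\Theta=(\theta_0,\dots,\theta_K)$, the objective is
$$F(\Theta)=\mathbb E\, f\Big(\theta_0;\sum_k\psi_k(\theta_k;\xi_k),y\Big).$$
For an input $x$ and a fixed aggregation error $z$, one forward and backward pass computes
$$g(x,z)=\nabla_\Theta f\Big(\theta_0;\sum_k\psi_k(\theta_k;x_k)+z,y\Big).$$
We suppress $\Theta$ and $y$ and write $g(x)=g(x,0)$. The update is $\Theta^{(t+1)}=\Theta^{(t)}-\mu\hat g^{(t)}$. We measure performance by
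$$\mathcal G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\Theta^{(t)})\|^2,$$
the expected squared gradient norm at a uniformly chosen iterate.

### B. Sensing Model

Each round uses fresh i.i.d. samples, observed as
$$x_i=\xi_i+\gamma+n_i .\tag{2}$$
The noise $\gamma\sim\mathcal N(0,\Sigma_\gamma)$ is drawn once per round, and $n_i\sim\mathcal N(0,\Sigma_n)$ is drawn once per sample. All draws are independent. The covariances are known, with traces $\delta_\gamma^2$ and $\delta_n^2$.

The sensing equation of [1] is the case $\delta_n=0$ with $\delta_\gamma^2=\sum_k(\delta_{k,s}^2+\delta_s^2/p_{k,s})$, the total power of clutter and receiver noise. The variance calculation in [1] corresponds instead to $\delta_\gamma=0$. Model (2) covers both.

### C. Aggregation via Over-the-Air Computation

As in [1], the channels are known and the downlink is error-free, so all parties can share a random seed. We use channel inversion. When the devices send real symbols $a_k$, the server receives $\sum_ka_k$ plus independent $\mathcal N(0,\nu^2)$ noise, where $\nu>0$ is arbitrary. Each symbol we send is either an embedding entry or has second moment at most one.

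## III. Convergence Analysis

### A. Basic Assumptions

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz, and $F(\Theta^{(1)})-\inf F\le\Delta$.

**Assumption 2 (Clean Gradients).** For all $\Theta$, $\mathbb E g(\xi)=\nabla F$ and $\mathbb E\|g(\xi)-\nabla F\|^2\le\sigma^2$.

**Assumption 3 (Gradient Sensitivity).** For all $\Theta,y,x,x',z$,
$$\|g(x)-g(x')\|\le\Lambda\|x-x'\|,\qquad\|g(x,z)-g(x)\|\le\Gamma\|z\|.$$

**Assumption 4 (Feature Variance).** A positive definite matrix $\Sigma_x\succeq\mathrm{Cov}(\xi+n)$ is known. It is block diagonal with one block per device, and $v=\operatorname{tr}\Sigma_x$.

**Remark 1.** In [1], $\Psi$ bounds the Hessian of $f$ in the embedding, and $G_1,G_2$ bound $\nabla_{\theta_k}\psi_k,\nabla_{x_k}\psi_k$. Suppose also that $\nabla_{\theta_0}f$ is $\Psi_0$-Lipschitz in the embedding, $\|\nabla_\psi f\|\le G_0$, and $\nabla_{\theta_k}\psi_k$ is $G_3$-Lipschitz in $x_k$. The chain rule then gives Assumption 3 with
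$$\Gamma^2=\Psi_0^2+KG_1^2\Psi^2,\qquad\Lambda=\sqrt K\,G_2\Gamma+G_0G_3.$$
The proof in [1] evaluates $\nabla_{\theta_k}\psi_k$ at clean data, which amounts to taking $G_3=0$. Sensitivity in the input is also assumed in [7], and Remark 4 shows why such a condition is needed. Assumption 4 is used only when the inputs are centered as described below.

### B. Aggregation and Sensing Error Analysis

We first remove the bias due to the channel. Put
$$r=\lceil200\nu^2\rceil,\qquad\zeta^2=32\Gamma^2d\,\nu^2/r .$$

**Lemma 1 (Unbiased Gradient over a Noisy Channel).** For every input $x$, a protocol with $12rd$ expected channel uses produces $\tilde g(x)$ with
$$\mathbb E\tilde g(x)=g(x),\qquad\mathbb E\|\tilde g(x)-g(x)\|^2\le\zeta^2.$$

*Proof:* The protocol and its analysis are in Appendix A. ∎

We next reduce the shared noise by *centering*. Define
$$\tau_0^2=\min\{\delta_\gamma^2,v/b\},\qquad\tau^2=\delta_n^2+\tau_0^2 .$$

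- If $\delta_\gamma^2\le v/b$, we do not center. Set $\hat x_i=x_i$, $\tilde\gamma=\gamma$, and $\gamma_0=0$.
- Otherwise, the devices first sense $T$ calibration batches of size $b$, with overall mean $\bar x_{\rm cal}$. In each training round they sense $b$ extra reference samples, with mean $\bar x$, and locally form $\hat x_i=x_i-\bar x+\bar x_{\rm cal}$. Set $\tilde\gamma=\mathbb E\xi+\gamma-\bar x$ and $\gamma_0=\bar x_{\rm cal}-\mathbb E\xi$.

In both cases,
$$\hat x_i=\xi_i+n_i+\tilde\gamma+\gamma_0,\qquad\mathbb E\|\tilde\gamma\|^2\le\tau_0^2,\qquad\mathbb E\|\gamma_0\|^2\le2\delta_\gamma^2/T.\tag{3}$$
The four summands are independent, and the last three have mean zero.

The remaining noise is reduced by *signed dithering*: the devices shift their inputs by a random vector, and the server applies a random signed weight. Fix $\kappa\in(0,1]$ and put $q=17m/\kappa$.

**Lemma 2 (Dither for Gaussian Noise).** Let $n\sim\mathcal N(0,\Sigma)$ with $\Sigma$ known. One can sample a pair $(W_1,U_1)$, independent of $n$, with
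$$\mathbb EW_1=1,\qquad|W_1|\le e^{2q},\qquad U_1\sim\mathcal N(0,\Sigma).$$
Moreover, there is a random vector $V$ with $\mathbb E\|V\|^2\le\kappa\operatorname{tr}\Sigma$ such that $\mathbb E[W_1h(n+U_1)]=\mathbb Eh(V)$ for every Lipschitz map $h$.

*Proof:* The construction is in Appendix B. ∎

After centering, the law of $\tilde\gamma$ is unknown and may have only two moments, so Lemma 2 does not apply to it. The next lemma obtains the same reduction from further reference samples.

**Lemma 3 (Dither for Shared Noise).** If centering is used, suppose that $b\ge176q$. With at most $2b$ more samples and $2rb$ channel uses, one can produce a pair $(W_2,U_2)$ such that $(\tilde\gamma,W_2,U_2)$ is independent of the training triples $(\xi_i,y_i,n_i)$ and the following hold.

1. $|W_2|\le e^{22q}$ and $\mathbb E\|U_2\|^2\le\tau_0^2/\kappa$.
2. $\mathbb E\big(1-\mathbb E[W_2\mid\tilde\gamma]\big)^2\le9\kappa$.
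3. If $h_0\ge0$ and $\|h(z)\|\le\|z\|+h_0$ for all $z$, then $\|\mathbb E[W_2h(\tilde\gamma+U_2)]\|\le3\sqrt\kappa\,\tau_0+2h_0$.

*Proof:* The construction is in Appendix C. ∎

In each round, draw $(W_1,U_1)$ for $\Sigma_n$ independently of everything else, and put $W=W_1W_2$ and $U=U_1+U_2$. With independent runs of Lemma 1, define
$$\hat g_{\rm plain}=\frac1b\sum_{i=1}^b\tilde g(\hat x_i),\qquad
\hat g_{\rm dith}=\frac1b\sum_{i=1}^b\big[(1-W)\tilde g(\hat x_i)+W\tilde g(\hat x_i+U)\big].\tag{4}$$
The scheme senses in at most $2T$ rounds. Each round uses at most $4b$ samples and at most $26rdb$ channel uses in expectation.

### C. Convergence Rate

**Theorem 1 (Convergence with Fixed Learning Rate).** Let Assumptions 1–4 hold, and let $0<\mu\le1/(2L)$.

(a) With $\hat g_{\rm plain}$,
$$\mathcal G_T\le\frac{2\Delta}{\mu T}+\frac{2L\mu(\sigma^2+\zeta^2)}b+\Lambda^2\Big(\tau^2+\frac{2\delta_\gamma^2}T\Big).$$

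(b) With $\hat g_{\rm dith}$, under the condition of Lemma 3,
$$\mathcal G_T\le\frac{2\Delta}{\mu T}+2L\mu\Big[\frac{3\sigma^2}b+e^{49q}\Big(\Lambda^2\tau^2+\frac{\zeta^2}b\Big)\Big]+\Lambda^2\Big(98\kappa\tau^2+\frac{10\delta_\gamma^2}T\Big).$$

(c) If $T\ge2$ and $b\ge\log T$, a suitable choice of the estimator, $\kappa$, and $\mu$ gives
$$\mathcal G_T\le C(\mathcal R+\Lambda^2\mathcal E)$$
with an absolute constant $C$, where
$$\mathcal E=\tau^2\min\Big\{1,\frac m{\log T}\Big\}+\frac{\delta_\gamma^2}T,\qquad
\mathcal R=\frac{L\Delta}T+\sqrt{\frac{L\Delta\sigma^2}{bT}}+\frac{\sqrt{L\Delta(\Lambda^2\tau^2+\zeta^2/b)}}{T^{3/8}}.$$

If centering is never used, all three statements hold with $\tau^2=\delta_n^2+\delta_\gamma^2$, for every $b\ge1$ and without Assumption 4.

*Proof:* The argument is in Appendix D. ∎

**Remark 2.** For the unmodified algorithm of [1], the descent inequality (8) gives the floor $\big(\Lambda(\delta_n^2+\delta_\gamma^2)^{1/2}+\Gamma\nu\sqrt d\big)^2$. This is the kind of term found in [2], [3], [6]. In Theorem 1, channel noise enters only as a variance, and $\mathcal G_T\to0$ for every fixed batch size and fixed powers. When $\delta_n=0$, the sensing term in (a) is at most $\Lambda^2(v/b+2\delta_\gamma^2/T)$, so the clutter power affects only a $1/T$ term. The proof of (a) does not use Gaussianity of the sensing noise.

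## IV. Fundamental Limit and Batch Size Design

### A. Lower Bound

**Theorem 2 (Lower Bound for All Algorithms).** There is an absolute constant $c>0$ with the following property. Let $m,b\ge1$, $T\ge2$, $L,\Delta,\Lambda,v>0$, and $v\ge2\delta_n^2$. Suppose that $b\le T$ or $\delta_n=0$, and that $\Sigma_\gamma,\Sigma_n,\Sigma_x$ are multiples of the identity.

For every split of the features among the devices, there are a model with $d=m$ and a finite family of data distributions satisfying Assumptions 1–4 with $\sigma=0$ and $\Gamma=\Lambda$, such that every randomized function $\hat\Theta$ of the $bT$ sensed samples satisfies
$$\mathbb E\|\nabla F(\hat\Theta)\|^2\ge c\min\{L\Delta,\Lambda^2\mathcal E\}$$
for some distribution in the family.

*Proof:* The instances are constructed in Appendix E. ∎

Fix the constants in Assumptions 1–4 and the noise powers, with $d=m$, $\Gamma\ge\Lambda$, and $v\ge2\delta_n^2$. Let $\mathcal G^*$ be the smallest worst-case value of $\mathbb E\|\nabla F(\hat\Theta)\|^2$ attainable from $T$ sensing rounds of $b$ samples. The worst case is over models, data distributions, and covariances with the given traces.

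**Corollary 1 (Minimax Rate).** If $T\ge4$, $8\log T\le b\le T$, and $\mathcal R\le\Lambda^2\mathcal E\le L\Delta$, then $\mathcal G^*$ equals $\Lambda^2\mathcal E$ up to absolute constants. For fixed system constants with $\delta_n+\delta_\gamma>0$, these conditions hold for all large $T$ and all $8\log T\le b\le\sqrt T$.

*Proof:* Apply Theorem 1(c) with $\lfloor T/2\rfloor$ and $\lfloor b/4\rfloor$. This respects the sensing budget and changes $\mathcal R$ and $\mathcal E$ by absolute factors. Theorem 2 gives the converse. For the last claim, $\tau^2$ is at least a constant multiple of $1/b$. Hence $\mathcal R/\mathcal E=O(T^{-1/8}\log T)$, while $\mathcal E\to0$. ∎

**Corollary 2.** With nonzero sensing noise, no algorithm satisfies the bound of [1, Thm. 1] on all problems that obey Assumptions 1–4 of [1].

*Proof:* Take $K=1$. The instance in Step 3 of Appendix E can be written as $\psi_1(\theta;x)=L\theta-\Lambda\chi(x)$ and $f(s)=s^2/(2L)$, with $\chi$ smooth and 1-Lipschitz. It obeys those assumptions with $\sigma=0$, $\Psi=1/L$, $G_1=L$, and $G_2=\Lambda$, none of which depends on $T$. The normalization of embeddings in [1] enters its bound only through the misalignment term, which vanishes under channel inversion.

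Fix $b$ and the powers, and take $\mu=1/(L\sqrt T)$. The bound of [1] is then $O(T^{-1/2})$. Step 3, applied to a uniformly chosen iterate, gives $\mathcal G_T=\Omega(1/\log T)$. ∎

### B. Consequences for System Design

**Remark 3.** Consider the model of [1], with $\delta_n=0<\delta_\gamma$ and all constants fixed. Theorem 1(a) with $b=T$ and $\mu=1/(2L)$ gives $\mathcal G_T=O(1/T)$. Thus $\mathcal G_T\le\varepsilon^2$ needs only $O(\varepsilon^{-2})$ rounds and $O(\varepsilon^{-4})$ samples and expected channel uses.

Conversely, Theorem 2 forces $T=\Omega(\varepsilon^{-2})$ and $b\log T=\Omega(\varepsilon^{-2})$. Together these give $bT=\Omega(\varepsilon^{-4}/\log(1/\varepsilon))$. With a fixed batch size, $\exp(\Omega(\varepsilon^{-2}))$ rounds are necessary. A small learning rate therefore cannot substitute for a large batch, although (1) suggests that it can.

**Remark 4.** If $\Lambda$ is not controlled, the error can be proportional to the noise amplitude rather than the noise power. Take $\chi$ from Step 3 of Appendix E with height $h=\rho/2$. Let $f(s)=s$ and
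$$\psi_1(\theta;x)=\chi(x)\sin\big(\theta\sqrt{L/h}\big)+(h-\chi(x))\cos\big(\theta\sqrt{L/h}\big).$$
All constants in the assumptions of [1] stay bounded as $h\to0$. The two objectives satisfy $|F_0'|^2+|F_1'|^2=Lh$ everywhere. Every estimator therefore has error at least $Lh/4$ on one of them. For fixed $m$ and $T$, this is of order $L\tau$.

## V. Conclusion

This paper showed that ISCC-enabled VFEEL converges without an error floor at fixed powers. It also determined the unavoidable cost of sensing noise up to absolute constants, in the range of Corollary 1.

Several limitations remain. The constants of the dithered estimator are large, so it mainly serves to identify the optimal rate, and the plain estimator is the natural one to implement. The scheme requires channel inversion, and its uplink latency is bounded only in expectation. We do not claim that $\mathcal R$ is optimal. The exact dependence on $b$ remains open when $b<\log T$ and $\delta_\gamma^2>v/b$.

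## Appendix

### A. Proof of Lemma 1

Let $[a]\in[-1,1)$ denote $a$ modulo 2, and put $\nu_0^2=\nu^2/r\le1/200$. Consider one coordinate $s=\sum_k\psi_k$ of the aggregate.

*A level-$\ell$ estimate.* There are steps $j=0,\dots,\ell$. Step $j$ is repeated $r(\ell-j+1)$ times and averaged, so its noise is $z_j\sim\mathcal N(0,\nu_0^2/(\ell-j+1))$.

In step 0 the devices send $\psi_k$, and the server obtains $s_0=s+z_0$. In step $j\ge1$ they send $[2^j\psi_k]$. The server obtains $o_j\equiv2^js+z_j\pmod2$ and sets
$$s_j=s_{j-1}+2^{-j}[o_j-2^js_{j-1}].$$
If $|z_0|,\dots,|z_j|<1/3$, then $s_j=s+2^{-j}z_j$. This follows by induction, since the argument of the bracket is congruent to $z_j-2z_{j-1}\in(-1,1)$.

Suppose instead that $j$ is the first index with $|z_j|\ge1/3$. Each step $i\ge1$ moves the estimate by at most $2^{-i}$. Hence $|s_\ell-s|\le\frac83 2^{-j}$ if $j\ge1$, and $|s_\ell-s|\le|z_0|+1$ if $j=0$. In both cases $|s_\ell-s|\le8\cdot2^{-j}|z_j|$.

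For $z\sim\mathcal N(0,a^2)$,
$$\mathbb E[z^2\mathbf 1_{|z|\ge1/3}]\le e^{-1/(36a^2)}\,\mathbb E[z^2e^{z^2/(4a^2)}]\le3a^2e^{-1/(36a^2)}.$$
Since $e^{-200/36}<1/256$, we obtain
$$\mathbb E(s_\ell-s)^2\le4^{-\ell}\nu_0^2+192\nu_0^2\sum_{j=0}^\ell4^{-j}256^{-(\ell-j+1)}\le2\nu_0^24^{-\ell}.$$

*Removing the bias.* Let $g_\ell$ be the gradient computed from level-$\ell$ estimates of all $d$ coordinates. It costs $rd(\ell+1)(\ell+2)/2$ channel uses. By Assumption 3, $\mathbb E\|g_\ell-g(x)\|^2\le D4^{-\ell}$ with $D=2\Gamma^2d\nu_0^2$.

Draw $J\ge1$ with $\Pr(J=\ell)=2^{-\ell}$. Using three separate estimates, set
$$\tilde g(x)=g_0+2^J(g_J-g_{J-1}).$$
Its mean is an absolutely convergent telescoping series with sum $g(x)$. The second summand has second moment at most $\sum_{\ell\ge1}2^\ell\cdot9D4^{-\ell}=9D$. Minkowski's inequality gives $\mathbb E\|\tilde g(x)-g(x)\|^2\le16D=\zeta^2$.

The expected cost is $rd(1+\mathbb E(J+1)^2)=12rd$. Backpropagation is linear in the vector returned by the server, so the server can form this combination before sending it. ∎

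### B. Proof of Lemma 2

Put $R=\kappa^{-1/2}$. Let $\omega\in\mathbb R^m$ have independent coordinates, each a sum of four independent uniform variables on $[-R,R]$. Then
$$\|\omega\|^2\le16mR^2,\qquad\mathbb Ee^{\mathrm i\langle\omega,z\rangle}=p(z):=\prod_{j=1}^m\Big(\frac{\sin Rz_j}{Rz_j}\Big)^4.\tag{5}$$
We have $\int_{\mathbb R}\sin^4t/t^4\,dt=2\pi/3$ and $\int_{\mathbb R}\sin^4t/t^2\,dt=\pi/2$. Thus $\bar p=(3R/(2\pi))^mp$ is a symmetric probability density with covariance $\frac34\kappa I$.

Write $n=\Sigma^{1/2}G$ with $G\sim\mathcal N(0,I)$. Draw $u\sim\mathcal N(0,I)$ and $\omega$ independently. Put $z=G+u\sim\mathcal N(0,2I)$ and
$$U_1=\Sigma^{1/2}u,\qquad W_1=\frac{e^{\|\omega\|^2}\cos(2\langle\omega,u\rangle)}{\mathbb Ep(z)}.$$
Given $z$, the vector $u$ is $\mathcal N(z/2,I/2)$. Hence $\mathbb E[W_1\mid z]=p(z)/\mathbb Ep(z)$.

This proves $\mathbb EW_1=1$. It also proves the stated identity with $V=\Sigma^{1/2}z'$, where $z'$ has density proportional to $p(z')e^{-\|z'\|^2/4}$. The coordinates of $z'$ are independent and symmetric. Reweighting a density by a decreasing function of $t^2$ cannot increase its second moment, so $\mathbb E\|V\|^2\le\kappa\operatorname{tr}\Sigma$.

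Finally, restricting to $|z_j|\le1/R$ gives
$$\mathbb Ep(z)\ge\Big(\sin^4(1)\cdot\frac2R\cdot\frac{e^{-1/4}}{\sqrt{4\pi}}\Big)^m\ge(5R)^{-m}.$$
Therefore $|W_1|\le e^{16mR^2}(5R)^m\le e^{2q}$. ∎

### C. Proof of Lemma 3

Without centering, apply Lemma 2 with $\Sigma=\Sigma_\gamma$. All three properties follow directly. Now suppose that centering is used.

*Step 1: Reduction to one dimension.* Put $M=(\Sigma_x/b)^{1/2}$ and $w=M^{-1}\tilde\gamma$. Then $\operatorname{tr}M^2=\tau_0^2$, $\mathbb Ew=0$, and $\mathbb E\|w\|^2\le m$.

Independently draw $\omega$ as in (5) and $u$ uniform on the centered ball $\mathcal B$ of radius $R\sqrt m$. Set $U_2=Mu$, so that $\mathbb E\|U_2\|^2\le R^2\tau_0^2$.

For each of the $2b$ further samples $x_j$, the number $\langle\omega,M^{-1}(x_j-\bar x)\rangle$ is a sum of one term per device. Since $M$ is block diagonal, each term has second moment at most $2b\|\omega\|^2$ given $\omega$. The devices divide their terms by $(2b\|\omega\|^2)^{1/2}$ and send them $r$ times. The server averages, rescales, and adds $\langle\omega,u\rangle$. Call the result $a_j$.

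Given $(\omega,u,\gamma,\bar x)$, the $a_j$ are i.i.d., with mean $\alpha=\langle\omega,u+w\rangle$ and variance at most $(1+2\nu_0^2)b\|\omega\|^2\le bq$.

*Step 2: Estimating $e^{\mathrm i\alpha}$.* We keep this conditioning. Let $\hat\alpha$ be a median of the first $b$ values. By Chebyshev's inequality, each value is within $2\sqrt{bq}$ of $\alpha$ with probability at least $3/4$. By Hoeffding's inequality, the event $\mathcal A=\{|\hat\alpha-\alpha|\le2\sqrt{bq}\}$ fails with probability at most $e^{-b/8}$.

Call the remaining values $a'_1,\dots,a'_b$, and for the analysis extend them to an infinite i.i.d. sequence. Draw $N\sim\mathrm{Poisson}(b/4)$ independently and put
$$Z_0=e^{\mathrm i\hat\alpha}\prod_{j=1}^N\Big(1+\frac{4\mathrm i(a'_j-\hat\alpha)}b\Big),\qquad Z=Z_0\,\mathbf 1\{N\le b,\ |Z_0|\le e^{21q}\}.$$
The server can compute $Z$ from the available values. The Poisson generating function gives
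$$\mathbb E[Z_0\mid\hat\alpha]=e^{\mathrm i\alpha},\qquad\mathbb E[|Z_0|^2\mid\hat\alpha]=\exp\Big(\frac4b\,\mathbb E[(a'_1-\hat\alpha)^2\mid\hat\alpha]\Big).$$
On $\mathcal A$ the second expression is at most $e^{20q}$. The Chernoff bound gives $\Pr(N>b)\le e^{-b/2}$. We bound the effect of the first truncation by Cauchy–Schwarz, that of the second by the second moment, and that of $\mathcal A^c$ by $|Z|\le e^{21q}$. Since $b\ge176q$,
$$|\mathbb EZ-e^{\mathrm i\alpha}|\le e^{10q-b/4}+e^{-q}+(e^{21q}+1)e^{-b/8}\le4e^{-q}.\tag{6}$$

*Step 3: The weight.* The unit ball has volume $V_m\le(2\pi e/m)^{m/2}$. Hence
$$Q:=\mathrm{vol}(\mathcal B)\,(3R/(2\pi))^m\le(2R^2)^m\le e^{q/17}.$$
Set $W_2=Q\operatorname{Re}Z$. This gives property 1. Averaging (6) over $\omega$ and using (5) yields
$$\big|\mathbb E[W_2\mid u,w]-\mathrm{vol}(\mathcal B)\,\bar p(u+w)\big|\le4Qe^{-q}\le\kappa.\tag{7}$$

Let $V'\sim\bar p$ be independent of $w$. By (7), $1-\mathbb E[W_2\mid w]$ is within $\kappa$ of $\Pr(V'-w\notin\mathcal B\mid w)$. This probability has mean at most $\mathbb E\|V'-w\|^2/(R^2m)\le2\kappa$. The $L^2$ norm of $1-\mathbb E[W_2\mid w]$ is therefore at most $\sqrt{2\kappa}+\kappa\le3\sqrt\kappa$. This is property 2.

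Since $\tilde\gamma+U_2=M(u+w)$, inequality (7) also gives
$$\begin{aligned}\|\mathbb E[W_2h(\tilde\gamma+U_2)]\|&\le\mathbb E\|h(MV')\|+\kappa\,\mathbb E\|h(\tilde\gamma+U_2)\|\\&\le\sqrt\kappa\,\tau_0+h_0+\kappa(\tau_0+R\tau_0+h_0).\end{aligned}$$
Property 3 follows. ∎

### D. Proof of Theorem 1

Throughout, "the past" includes the calibration data. Suppose that $\hat g^{(t)}=\nabla F(\Theta^{(t)})+B^{(t)}+D^{(t)}$, where $D^{(t)}$ has mean zero given the past, $\mathbb E\|B^{(t)}\|^2\le\beta^2$, and $\mathbb E\|D^{(t)}\|^2\le S$. Omitting $t$ on the right, smoothness gives
$$\begin{aligned}F(\Theta^{(t+1)})-F(\Theta^{(t)})&\le-\mu\langle\nabla F,\nabla F+B+D\rangle+L\mu^2\big(\|\nabla F+B\|^2+\|D\|^2\big)\\&\le-\frac\mu2\|\nabla F\|^2+\frac\mu2\|B\|^2-\mu\langle\nabla F,D\rangle+L\mu^2\|D\|^2.\end{aligned}$$
The second line uses $2\langle a,a+B\rangle=\|a\|^2+\|a+B\|^2-\|B\|^2$ and $L\mu\le1/2$. Taking expectations and summing over $t$,
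$$\mathcal G_T\le\frac{2\Delta}{\mu T}+2L\mu S+\beta^2.\tag{8}$$

*Part (a).* Take $B=\frac1b\sum_i(g(\hat x_i)-g(\xi_i))$. By (3), we may take $\beta^2=\Lambda^2(\tau^2+2\delta_\gamma^2/T)$. The remainder $D$ is the clean sampling error plus the average channel error. Given all samples, the channel errors are independent and centered. Thus $S=(\sigma^2+\zeta^2)/b$ is admissible, and (8) proves (a).

*Part (b).* Condition on the past and define
$$H(z)=\mathbb E_{\xi,y}\big[g(\xi+\gamma_0+z)-g(\xi+\gamma_0)\big].$$
This map is $\Lambda$-Lipschitz, and $H(0)=0$. By Lemma 1 and independence,
$$\mathbb E\hat g_{\rm dith}=\mathbb Eg(\xi+\gamma_0)+\mathbb E[(1-W)H(n+\tilde\gamma)]+\mathbb E[WH(n+\tilde\gamma+U)].$$
We bound the three terms.

- The first is within $\Lambda\|\gamma_0\|$ of $\nabla F$.
- In the second, $W_1$ is independent of the other variables and has mean one. The term equals $\mathbb E[(1-\mathbb E[W_2\mid\tilde\gamma])H(n+\tilde\gamma)]$. By property 2 and Cauchy–Schwarz, its norm is at most $3\sqrt\kappa\,\Lambda\tau$.
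- By Lemma 2, the third equals $\mathbb E[W_2h(\tilde\gamma+U_2)]$ with $h(z)=\mathbb EH(z+V)$. Here $\|h(z)\|\le\Lambda(\|z\|+\sqrt\kappa\,\delta_n)$. By property 3, its norm is at most $\sqrt\kappa\,\Lambda(3\tau_0+2\delta_n)\le4\sqrt\kappa\,\Lambda\tau$.

Taking $B$ to be the conditional bias, we may therefore use
$$\beta^2=2\Lambda^2\mathbb E\|\gamma_0\|^2+98\kappa\Lambda^2\tau^2.$$

For the variance, $\mathbb E\|D\|^2\le\mathbb E\|\hat g_{\rm dith}-\nabla F\|^2$. Apart from channel errors, the $i$-th term of $\hat g_{\rm dith}$ is
$$g(\xi_i)+[g(\hat x_i)-g(\xi_i)]+W[g(\hat x_i+U)-g(\hat x_i)].$$
We have $|W|\le A:=e^{24q}$ and $\mathbb E\|U\|^2\le R^2\tau^2$. Minkowski's inequality gives
$$(\mathbb E\|D\|^2)^{1/2}\le\frac\sigma{\sqrt b}+\Lambda(\mathbb E\|\gamma_0\|^2)^{1/2}+AR\Big(2\Lambda\tau+\frac{3\zeta}{\sqrt b}\Big).$$
Since $39R^2\le e^q$, we may take
$$S=\frac{3\sigma^2}b+3\Lambda^2\mathbb E\|\gamma_0\|^2+e^{49q}\Big(\Lambda^2\tau^2+\frac{\zeta^2}b\Big).$$
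Substituting in (8), with $2L\mu\le1$ and (3), proves (b).

*Part (c).* Let $S'$ be the coefficient of $2L\mu$ in (a) or (b). The choice $\mu=\min\{1/(2L),\sqrt{\Delta/(LS'T)}\}$ gives
$$\frac{2\Delta}{\mu T}+2L\mu S'\le\frac{4L\Delta}T+4\sqrt{\frac{L\Delta S'}T}.$$
If $\log T<3400m$, use (a). Otherwise use (b) with $\kappa=3400m/\log T$. Then $q=(\log T)/200$, so $b\ge176q$ and $e^{49q}\le T^{1/4}$. Both cases give the claim.

Finally, the arguments without centering never use $\delta_\gamma^2\le v/b$. They therefore apply with $\tau_0=\delta_\gamma$ for every $b$. ∎

### E. Proof of Theorem 2

Write $\phi_a$ for the density of $\mathcal N(0,a^2I)$. Labels are constant, and $\Theta^{(1)}=0$. Device $k$ places $x_k$ in its own block of $\mathbb R^m$, so the aggregate embedding is $x$. All trainable parameters are at the server.

*Step 1: A lattice that noise hides.* Let $a_0>0$ and $0<\eta\le1/8$. We claim that there are a lattice $\mathcal L$ and a point $u$ with
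$$\mathrm{dist}(u,\mathcal L)^2\ge\rho^2:=\frac{m^2a_0^2}{2e^2(m\log5+\log(2/\eta))}\tag{9}$$
and
$$\Big|\det(\mathcal L)\sum_{l\in\mathcal L}\phi_a(x+l)-1\Big|\le\eta^{a^2/a_0^2}\qquad\text{for all }x\in\mathbb R^m,\ a\ge a_0.\tag{10}$$

Define $\lambda>0$ by $2\pi^2a_0^2\lambda^2=m\log5+\log(2/\eta)$. The Minkowski–Hlawka theorem [18, Ch. 1] gives a lattice sphere packing of density at least $2^{-m}$ in every dimension. Thus there is a lattice $\mathcal L^*$ with minimum distance $\lambda$ and covolume $\det(\mathcal L^*)\le V_m\lambda^m$.

Let $\mathcal L$ be its dual. Comparing volumes, the covering radius of $\mathcal L$ is at least
$$(\det(\mathcal L)/V_m)^{1/m}\ge V_m^{-2/m}/\lambda\ge m/(2\pi e\lambda).$$
This proves (9).

By Poisson summation, the left side of (10) is at most $\sum_{w\in\mathcal L^*\setminus\{0\}}e^{-2\pi^2a^2\|w\|^2}$. By packing, at most $(2j+3)^m\le5^{jm}$ points of $\mathcal L^*$ have norm in $[j\lambda,(j+1)\lambda)$, for $j\ge1$. For $a=a_0$, the sum is therefore at most $\sum_{j\ge1}(\eta/2)^j\le\eta$. For larger $a$, use $\sum_i t_i^s\le(\sum_i t_i)^s$ with $s=a^2/a_0^2$.

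*Step 2: Two distributions that cannot be distinguished.* Consider $N$ independent groups of $b'$ samples, where each group shares one $\mathcal N(0,a_1^2I)$ shift. Put
$$a^2=\frac v{6m},\qquad\frac1{a_0^2}=\frac1{a_1^2}+\frac{b'}{a^2},\qquad\eta=\frac1{8N},$$
and apply Step 1. For $j=0,1$, let $P_j$ give mass $\phi_a(\xi)/Z_j$ to each $\xi\in\mathcal L+ju$, where $Z_j$ is the normalizing sum.

By (10), $\mathbb E_je^{\langle t,\xi\rangle}\le\frac97e^{a^2\|t\|^2/2}$ for all $t$. Taking $\|t\|=1/a$ and using $\cosh s\ge1+s^2/2$ gives
$$\mathrm{Cov}_j(\xi)\preceq3a^2I=\frac v{2m}I.$$
Since $\delta_n^2\le v/2$, Assumption 4 holds.

Under either distribution, the differences $x_i-x_1$ within a group lie in $\mathcal L$. Use Lebesgue measure for $x_1$ and counting measure for these differences. The density of one group is then
$$p_j(x)=Z_j^{-b'}\sum_{s\in x_1-ju+\mathcal L}\phi_{a_1}(s)\prod_{i=1}^{b'}\phi_a(x_i-s).$$
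Completing the square writes the summand as $Y(x)\phi_{a_0}(s-s_0(x))$, where $Y$ and $s_0$ do not depend on $j$. Apply (10) to this sum, and to $Z_j$ using $a^2\ge b'a_0^2$. This gives
$$\frac{p_1}{p_0}\ge\frac{1-\eta}{1+\eta}\Big(\frac{1-\eta^{b'}}{1+\eta^{b'}}\Big)^{b'}\ge1-2\eta-2b'\eta^{b'}\ge1-4\eta .$$
The likelihood ratio for $N$ groups is at least $1-4N\eta=1/2$. The total variation distance is therefore at most $1/2$.

We use two choices, omitting any whose noise is zero:
$$(N,b',a_1^2)=(bT,\,1,\,\delta_n^2/m)\qquad\text{and}\qquad(N,b',a_1^2)=(T,\,b,\,\delta_\gamma^2/m).$$
In each case, the observations (2) are obtained by adding the other, independent noise. This cannot increase total variation.

In both cases $N\le T^2$, so $\log(2/\eta)\le6\log T$. Also, $ma_0^2\ge\delta_n^2/7$ in the first case and $ma_0^2\ge\tau_0^2/7$ in the second. By (9), one of the choices gives
$$\rho^2\ge c_1\tau^2\min\{1,m/\log T\}\tag{11}$$
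with an absolute constant $c_1>0$.

*Step 3: From testing to stationarity.* Let $h=\min\{\rho/2,\sqrt{2L\Delta}/\Lambda\}$. Mollify the function $\min\{h,(\mathrm{dist}(x,\mathcal L)-\rho/4)_+\}$ at radius $\rho/4$. The result $\chi$ is smooth and 1-Lipschitz. It equals $0$ on $\mathcal L$ and $h$ on $\mathcal L+u$.

Use the loss $(L\theta-\Lambda\chi(x))^2/(2L)$ with $\theta\in\mathbb R$. Assumptions 1–3 hold with $\sigma=0$ and $\Gamma=\Lambda$. Under $P_j$, the gradient is $F_j'(\theta)=L\theta-j\Lambda h$. Hence $|F_0'|^2+|F_1'|^2\ge\Lambda^2h^2/2$ everywhere.

The two laws of $\hat\Theta$ have a common part of mass at least $1/2$. Therefore
$$\max_j\mathbb E_j|F_j'(\hat\Theta)|^2\ge\frac{\Lambda^2h^2}8=\min\Big\{\frac{\Lambda^2\rho^2}{32},\frac{L\Delta}4\Big\}.\tag{12}$$

*Step 4: The term $\delta_\gamma^2/T$.* Suppose that $\delta_\gamma>0$, and now put $h=\min\{\delta_\gamma/(2\sqrt T),\sqrt{2L\Delta}/\Lambda\}$. Use the loss $\|L\theta-\Lambda x\|^2/(2L)$ with $\theta\in\mathbb R^m$. Let the data distribution be a point mass at $u\in\{\pm h/\sqrt m\}^m$. Assumptions 1–4 hold.

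The observations are a randomized function of $(u+\gamma^{(t)})_{t\le T}$. Flipping one sign of $u$ gives Kullback–Leibler divergence at most $2Th^2/\delta_\gamma^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

For the two signs, the squares of the corresponding gradient coordinate sum to at least $2\Lambda^2h^2/m$. Averaged over uniform $u$, each coordinate thus contributes at least $\Lambda^2h^2/(2m)$ to the risk. For some $u$,
$$\mathbb E\|\nabla F(\hat\Theta)\|^2\ge\frac{\Lambda^2h^2}2=\min\Big\{\frac{\Lambda^2\delta_\gamma^2}{8T},L\Delta\Big\}.\tag{13}$$
Choose the family with the larger of the bounds (12) and (13). Together with (11), this proves the theorem. ∎
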